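# A short proof of the consistency of iterative penalized spline fitting under a corrected eigengap condition

Claude

*Autonomous unpublished manuscript*

**Summary.** Yao and Lee (2006) remove within-subject correlation from dense functional data by subtracting an estimated principal component expansion from each curve. Their main theorem says that the resulting working data are asymptotically equivalent to independent data. We give a short, self-contained proof that treats the estimated eigenspace as a whole. The hypotheses are theirs, with smoothness and a non-degenerate design made explicit, and with one correction: their condition on the number of components contains an infinite norm, and we replace it by a condition on a single eigengap. If that norm is read as the operator norm, their condition implies ours when the covariance is sufficiently smooth and its bandwidth is $O(n^{-\gamma})$ with $\gamma>1/8$. At the largest permitted bandwidth, $n^{-1/8}$, we show that the theorem so read is false. For truncated power splines with quasi-uniform knots and a suitable penalty, we also prove uniform consistency of the one-step mean and covariance estimates.

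*Keywords*: Eigengap; Functional data; Penalized splines; Principal components; Spectral projection; Uniform consistency

## 1. Introduction

Repeated measurements on a random curve are correlated, whereas much of the theory of spline smoothing concerns independent observations. The iterative penalized spline (IPS) procedure of Yao and Lee (2006), hereafter YL, connects the two settings. It estimates the random part of each curve by functional principal component analysis, subtracts it and smooths what remains. The main result of YL, their theorem 1, states that the estimated scores and the resulting working data are uniformly consistent when the number $K$ of components grows with the sample size. Their theorem 2 deduces consistency of the updated mean and covariance.

The proof in YL works one component at a time. It imports a resolvent bound for each estimated eigenfunction from Yao *et al.* (2005), uses it to control each score and then sums the errors. Later work has clarified the first step. Li and Hsing (2010) and Holzmann and Wilk (2026) convert $L^2$ bounds for an eigenfunction into uniform bounds through the eigenequation. The latter paper, which uses the operator norm from $L^2$ to the continuous functions, gives the simplest such argument that we know and is the closest to ours. Zhou *et al.* (2022) obtain rates for diverging indices under a random design and polynomial eigenvalue decay. Related bounds for whole eigenspaces are given for matrices by Cape *et al.* (2019) and Damle and Sun (2020), and for spectral embeddings by Zhao *et al.* (2023). We know of no later proof of the theorem of YL itself.

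Our proof reverses the order of their argument. The working data depend on the estimated eigenfunctions only through the kernel of the projection on their span, and one algebraic identity bounds the error of this kernel. This gives consistency of the fitted curves, from which consistency of all the scores follows by Parseval's identity. No contour integral is needed, nor any bound for an individual estimated eigenfunction or score of growing index. The smoothing bounds that YL take from other papers are proved here.

The theorem cannot be proved exactly as printed. Its design assumptions do not ensure that the covariance smoother exists. Its assumption (h) contains an infinite quantity, and the obvious repair makes the theorem false. We therefore state a design condition and correct assumption (h), and we describe how the corrected and original conditions compare.

Section 2 recalls the model and the estimators. Section 3 states the theorems and Section 4 examines assumption (h). Section 5 contains concluding remarks. Assumptions and proofs are collected in Appendix A.

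## 2. Background

### 2.1. Model with measurement error

We take the time domain to be $[0,1]$. Independent subjects $i=1,\ldots,n$ are observed at deterministic times $t_{i1}\le\ldots\le t_{in_i}$, giving

$$Y_{ij}=\mu(t_{ij})+U_i(t_{ij})+\varepsilon_{ij},\qquad U_i=\sum_{k\ge1}\xi_{ik}\phi_k. \tag{1}$$

The $U_i$ are copies of a centred process $U$ whose covariance $G$ has decreasing eigenvalues $\lambda_k$ and orthonormal eigenfunctions $\phi_k$. The scores $\xi_{ik}=\langle U_i,\phi_k\rangle$ are uncorrelated with variances $\lambda_k$. The errors are centred, uncorrelated and independent of the curves, and have bounded variances. Put $N=\sum_i n_i$ and $\bar n=N/n$.

### 2.2. Penalized spline regression

A spline of degree $p\ge1$ with knots $\kappa_1,\ldots,\kappa_q$ is a polynomial of degree at most $p$ plus $\sum_l\beta_l(t-\kappa_l)_+^p$. The penalized fit to responses $y_{ij}$ is the spline $f$ that minimizes

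$$\frac1N\sum_{i,j}\{y_{ij}-f(t_{ij})\}^2+\alpha q\sum_{l=1}^q\beta_l^2. \tag{2}$$

This is the criterion of YL for the truncated power basis, with the penalty multiplier written as $Nq\alpha$.

### 2.3. Estimation of covariance surface and principal components

Given responses at sites $x_a\in[0,1]^d$, the local linear estimate at $x$ is the value at $x$ of the affine least squares fit with weights $K_d\{(x_a-x)/h\}$. The initial mean estimate $\hat\mu^{(0)}$ uses $d=1$, bandwidth $h_\mu$, sites $t_{ij}$ and responses $Y_{ij}$. The covariance estimate *centred at* a function $\tilde\mu$ uses $d=2$, bandwidth $h_G$, sites $(t_{ij},t_{il})$ with $j\ne l$, and responses $\{Y_{ij}-\tilde\mu(t_{ij})\}\{Y_{il}-\tilde\mu(t_{il})\}$.

Let $\hat G^{(0)}$ be the estimate centred at $\hat\mu^{(0)}$. Denote its leading eigenvalues and eigenfunctions by $\hat\lambda_k$ and $\hat\phi_k$, with signs such that $\langle\hat\phi_k,\phi_k\rangle\ge0$. With $\Delta_{ij}=t_{ij}-t_{i,j-1}$, the estimated scores and curves are

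$$\hat\xi_{ik}=\sum_{j=2}^{n_i}\Delta_{ij}\{Y_{ij}-\hat\mu^{(0)}(t_{ij})\}\hat\phi_k(t_{ij}),\qquad \hat U_i=\sum_{k=1}^K\hat\xi_{ik}\hat\phi_k. \tag{3}$$

## 3. Iterative penalized spline fitting

### 3.1. One step of the procedure

The theoretical and empirical working data are

$$Y_{ij}^*=Y_{ij}-U_i(t_{ij})=\mu(t_{ij})+\varepsilon_{ij},\qquad \hat Y_{ij}^*=Y_{ij}-\hat U_i(t_{ij}). \tag{4}$$

The former are independent whenever the errors are. The updated mean $\hat\mu$ is the fit (2) to the $\hat Y_{ij}^*$, and the updated covariance $\hat G$ is centred at $\hat\mu$. As in the theory of YL, we study one step with a deterministic $K=K(n)$.

### 3.2. Theoretical properties

Conditions (C1)–(C9) are listed in Appendix A.1. Conditions (C1)–(C5) are taken from YL, (C6) specifies smoothness and distinct eigenvalues, and (C7) says that the design is non-degenerate. Condition (C8) replaces assumption (h) and reads

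$$\Lambda_K:=\sup_t\sum_{k\ge1}\min(1,\lambda_k/\lambda_K)^2\phi_k(t)^2=o\{n^{1/4}(\lambda_K-\lambda_{K+1})\}. \tag{5}$$

Mercer's theorem gives $\Lambda_K\le\|G\|_\infty/\lambda_K$, so condition (5) holds whenever $K$ grows sufficiently slowly.

*Theorem 1.* Under conditions (C1)–(C8), for each fixed $i$,

$$\sum_{k=1}^K(\hat\xi_{ik}-\xi_{ik})^2\xrightarrow{\rm p}0, \tag{6}$$

$$\max_{1\le j\le n_i}|\hat Y_{ij}^*-Y_{ij}^*|\le\|\hat U_i-U_i\|_\infty\xrightarrow{\rm p}0. \tag{7}$$

Moreover, $\max_{i\le n}\Pr(\|\hat U_i-U_i\|_\infty>\epsilon)\to0$ for every $\epsilon>0$.

These statements contain conclusions (12) and (13) of YL. The first is stronger, since it controls a sum of squares in place of a maximum.

*Theorem 2.* Under conditions (C1)–(C8), and condition (C9) on the knots and penalty in criterion (2),

$$\|\hat\mu-\mu\|_\infty\xrightarrow{\rm p}0,\qquad\|\hat G-G\|_\infty\xrightarrow{\rm p}0. \tag{8}$$

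*Remark 1.* Some design condition is indispensable. Take $t_{ij}=(j-1+i/n)/\bar n$ for $j=1,\ldots,\bar n$, where $\bar n\to\infty$ and $\bar nh_G\to0$. The spacing assumptions (c) and (d) of YL hold, but the smoothing windows on the diagonal are eventually empty, so $\hat G^{(0)}$ is undefined. YL use a condition of this kind tacitly, since their lemma 1 asserts that kernel-weighted averages over the design converge.

## 4. The condition on the number of components

Let $\delta_k=\frac12\min_{l\ne k}|\lambda_l-\lambda_k|$. Assumption (h) of YL requires that $K\to\infty$ and

$$\sum_{k\le K}\frac{\delta_kA_k\|\phi_k\|_\infty}{n^{1/2}h_G^2-A_k}\to0,$$

where $A_k$ is the supremum of the Hilbert–Schmidt norm of $(G-zI)^{-1}$ over $|z-\lambda_k|=\delta_k$. An invertible operator on $L^2$ is not compact, so $A_k=\infty$. The natural repair is to use the operator norm, which gives $A_k=1/\delta_k$. The summands serve as error bounds, so their denominators must be positive. The assumption then becomes

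$$\min_{k\le K}\delta_k>\frac1{n^{1/2}h_G^2},\qquad\sum_{k\le K}\frac{\|\phi_k\|_\infty}{n^{1/2}h_G^2-\delta_k^{-1}}\to0. \tag{9}$$

The bandwidth assumptions of YL allow $h_G=n^{-\gamma}$ for $1/8\le\gamma<1/6$. For smooth covariances, the next two results decide for which of these exponents condition (9) suffices.

*Proposition 1.* Assume conditions (C1)–(C7) and (9). Suppose that $h_G=O(n^{-\gamma})$ with $1/8<\gamma<1/6$, and that $G\in C^m$ for an integer $m>(2-8\gamma)/(8\gamma-1)$. Then condition (5) holds, and hence so do the conclusions of theorem 1.

*Proposition 2.* For $h_G=n^{-1/8}$, there are a Gaussian process with $C^\infty$ paths and covariance, standard normal errors, smooth kernels, a design and a sequence $K(n)$ with the following properties. Conditions (C1)–(C7) hold, as do assumptions (a)–(j) of YL with (h) read as (9), but $\max_j|\hat Y_{1j}^*-Y_{1j}^*|$ does not tend to 0 in probability.

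*Remark 2.* We use condition (5) only to show that the estimated and true projection kernels are uniformly close. YL use assumption (h), through their bound (19), to obtain $\sum_{k\le K}\|\hat\phi_k-\phi_k\|_\infty\|\phi_k\|_\infty=o_p(1)$, which also implies this closeness. Under conditions (C1)–(C7), our argument therefore covers every case in which that step of theirs is valid.

One could instead repair their step term by term, using proposition 1 of Holzmann and Wilk (2026). This leads to the requirement $\sum_{k\le K}\|\phi_k\|_\infty/(\lambda_k\delta_k)=o(n^{1/2}h_G^2)$, whose last term alone implies condition (5).

## 5. Concluding remarks

Theorem 1 rests on a second-moment bound for the initial smoothers and a deterministic bound for one projection kernel. The latter holds for every realization of the data, so the dependence between a subject's measurements and the estimated eigenfunctions needs no separate treatment.

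The results have three limits. First, the example in proposition 2 uses a bivariate kernel with a non-zero mixed moment, which YL allow; we do not decide whether condition (9) suffices for product kernels on regular designs, or under less smoothness than proposition 1 requires. Second, theorem 2 is proved for the truncated power basis with quasi-uniform knots, whereas YL also allow other bases. Third, we do not claim the rates that YL give in the discussion of their theorems, which depend on their bound (19).

## Appendix A

### A.1. Assumptions and notation

The letters $c$ and $C$ denote positive constants that do not depend on $n$, $i$ or $k$. We write $\|\cdot\|$ for the $L^2$ norm and its operator norm, and $\|\cdot\|_\infty$ for the supremum norm of a function or kernel. Integral operators are identified with their kernels. The norm $\|A\|_{2,\infty}=\sup_s\|A(s,\cdot)\|$ satisfies, by the Cauchy–Schwarz inequality,

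$$\|A\|\le\|A\|_{2,\infty},\qquad\|AB\|_{2,\infty}\le\|A\|_{2,\infty}\|B\|,\qquad\|AB^*\|_\infty\le\|A\|_{2,\infty}\|B\|_{2,\infty}. \tag{10}$$

Put

$$P=\sum_{k\le K}\phi_k\otimes\phi_k,\quad\hat P=\sum_{k\le K}\hat\phi_k\otimes\hat\phi_k,\quad S=\sum_{k\le K}\|\phi_k\|_\infty,\quad S'=\sum_{k\le K}\|\phi_k\|_\infty\|\phi_k'\|_\infty.$$

Letters in square brackets below identify the corresponding assumptions of YL.

(C1) [a, b] $nh_\mu^4\to\infty$, $nh_\mu^6=O(1)$, $nh_G^6\to\infty$ and $nh_G^8=O(1)$.

(C2) [d] $\bar n\to\infty$ and $\max_in_i\le C\bar n$. The times of each subject cut $[0,1]$ into intervals of length at most $C/\bar n$.

(C3) [e, f] $K_1$ and $K_2$ are compactly supported densities with zero means and integrable Fourier transforms, taken in their continuous versions. We take $K_2(u,v)=K_2(v,u)$, so that the covariance estimates are symmetric.

(C4) [g, j] $\sup_{i,j}E(Y_{ij}^4)\le C$ and $E(\|U\|_\infty^2+\|U'\|_\infty^2)<\infty$.

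(C5) [i] $K\to\infty$, $S=o\{\min(n^{1/2}h_\mu,\bar n^{1/2})\}$ and $S'=o(\bar n)$.

YL leave their regularity assumptions unspecified and state their eigenfunction bound for simple eigenvalues. We use the following.

(C6) $\mu$ and $G$ are twice continuously differentiable, and $\lambda_1>\lambda_2>\ldots>0$.

(C7) For each of the two smoothers in Section 2.3, with $N_d$ sites and $u_a=(x_a-x)/h$, the eigenvalues of

$$M_d(x)=\frac1{N_dh^d}\sum_aK_d(u_a)\binom1{u_a}\binom1{u_a}^{\rm T}$$

lie in $[c,C]$ for all $x\in[0,1]^d$ and all large $n$.

(C8) Condition (5) holds.

The last condition is needed only for theorem 2.

(C9) The degree $p$ is fixed, and the knots cut $[0,1]$ into intervals with lengths in $[c/q,C/q]$. The number $b=\max\{q^{-1},\alpha^{1/(2p+2)}\}$ satisfies $b\to0$ and $h_\mu=o(b)$.

For such knots, the requirements on $b$ follow from assumptions (k) and (m) of YL when their smoothing parameter is taken on the scale of $\alpha$. Those assumptions give $q\to\infty$, $\alpha\to0$ and $\sum_j(\rho_j\log j)^{1/2}/(\rho_j+\alpha)=o(n^{1/2})$, where $\rho_j\asymp j^{-2p-2}$ for this basis. The terms with $\rho_j\asymp\alpha$ force $n^{1/(2p+4)}b\to\infty$, whereas $h_\mu=O(n^{-1/6})$.

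### A.2. Auxiliary results and proofs of main theorems

Theorem 1 uses only lemmas 1 and 2. Throughout, $Z_{ij}=Y_{ij}-\mu(t_{ij})$. The Fourier device in the first lemma is the one used by Yao *et al.* (2005).

*Lemma 1.* Assume conditions (C1)–(C4), (C6) and (C7). Then $\|\hat\mu^{(0)}-\mu\|_\infty=O_p(n^{-1/2}h_\mu^{-1})$. If $\tilde G$ is centred at a possibly random $\tilde\mu$ with $\eta=\|\tilde\mu-\mu\|_\infty=o_p(1)$, then

$$\|\tilde G-G\|_\infty=o_p(1),\qquad\|\tilde G-G\|_{2,\infty}=O_p(h_G^2+n^{-1/2}h_G^{-3/2}+\eta).$$

In particular, $\|\hat G^{(0)}-G\|_{2,\infty}=O_p(n^{-1/4})$.

*Proof.* Let $\mathbf k(u)=K_d(u)(1,u^{\rm T})^{\rm T}$. The smoother maps responses $V_a$ to

$$\mathcal SV(x)=e_1^{\rm T}M_d(x)^{-1}(N_dh^d)^{-1}\sum_a\mathbf k(u_a)V_a.$$

By condition (C7), its weights are bounded in absolute value by $CK_d(u_a)/(N_dh^d)$, and these bounds have a bounded sum. It reproduces affine functions, so its error on a $C^2$ function is uniformly $O(h^2)$.

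Now let the $V_a$ be centred, of bounded variance and independent between subjects. Each component of $\mathbf k$ is $K_d$ times a smooth compactly supported function, and so has an integrable Fourier transform. If a set $\mathcal A$ of sites contains $m_i$ sites of subject $i$, Fourier inversion and Minkowski's inequality give

$$E\sup_x\Big|\sum_{a\in\mathcal A}\mathbf k(u_a)V_a\Big|^2\le C\sup_\omega E\Big|\sum_{a\in\mathcal A}e^{{\rm i}\omega\cdot x_a}V_a\Big|^2\le C\sum_im_i^2. \tag{11}$$

Since $m_i\le C\bar n^d$ and $N_d\ge cn\bar n^d$, we obtain $E\|\mathcal SV\|_\infty^2\le C/(nh^{2d})$.

For $d=2$, cut $[0,1]$ into intervals $I$ of length comparable with $h$, and apply inequality (11) to the sites that influence the strip $[0,1]\times I$. Each site influences a bounded number of strips, so the corresponding counts satisfy $\sum_Im_{iI}^2\le(\sum_Im_{iI})^2\le C\bar n^4$. Hence

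$$E\|\mathcal SV\|_{2,\infty}^2\le Ch\sum_IE\sup_{[0,1]\times I}|\mathcal SV|^2\le C/(nh^3).$$

Taking $V_a=Z_{ij}$, and then $V_a=Z_{ij}Z_{il}-G(t_{ij},t_{il})$, proves the claims for the mean and for $\tilde\mu=\mu$.

Centring at $\tilde\mu$ changes each product by at most $\eta(|Z_{ij}|+|Z_{il}|)+\eta^2$. The average $(N_2h^2)^{-1}\sum_aK_2(u_a)(|Z_{ij}|+|Z_{il}|)$ has bounded mean, and its fluctuation is uniformly $o_p(1)$ by inequality (11). The estimate therefore changes uniformly by $O_p(\eta)$. The final assertion follows from condition (C1). ∎

The next lemma is deterministic. Its first step is the argument of Davis and Kahan (1970). We then read the same identity in the norm $\|\cdot\|_{2,\infty}$.

*Lemma 2.* Let $G$ be a continuous covariance with $g=\lambda_K-\lambda_{K+1}>0$. Let $F$ be a continuous symmetric kernel with $\rho=\|F\|_{2,\infty}\le g/4$. Then the $K$ largest eigenvalues of $G+F$ are positive, and the projection $\hat P$ on their eigenspaces satisfies

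$$\|\hat P-P\|_\infty\le33\Lambda_K\rho/g.$$

*Proof.* Write $\Lambda=\Lambda_K$, $Q=I-P$, $D=Q\hat P$ and $\epsilon=2\rho/g\le\frac12$. The definition of $\Lambda$ gives

$$\Lambda\ge1,\qquad\|P\|_{2,\infty}\le\Lambda^{1/2},\qquad\|GQ\|_{2,\infty}\le\lambda_K\Lambda^{1/2}.$$

Weyl's inequality $|\hat\lambda_k-\lambda_k|\le\|F\|$ shows that $\hat\lambda_K\ge\lambda_K/2$, $\hat\lambda_K-\lambda_{K+1}\ge g/2$ and $\hat\lambda_K>\hat\lambda_{K+1}$. Put $R=\sum_{k\le K}\hat\lambda_k^{-1}\hat\phi_k\otimes\hat\phi_k$. Since $\hat P=(G+F)R$ and $R=\hat PR$,

$$D=(GQ\,D+QF)R. \tag{12}$$

In operator norm this gives $\hat\lambda_K\|D\|\le\lambda_{K+1}\|D\|+\rho$, so $\|D\|\le\epsilon$. Since $\|QF\|_{2,\infty}\le(1+\Lambda^{1/2})\rho$, it then gives

$$\|D\|_{2,\infty}\le(\lambda_K\Lambda^{1/2}\epsilon+2\Lambda^{1/2}\rho)/\hat\lambda_K\le4\Lambda^{1/2}\epsilon.$$

Expanding $(P+Q)\hat P(P+Q)$, we have

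$$\hat P-P=-P(I-\hat P)P+PD^*+DP+DD^*.$$

For the square matrix $O=(\langle\phi_k,\hat\phi_l\rangle)_{k,l\le K}$,

$$\|P(I-\hat P)P\|=\|I-OO^{\rm T}\|=\|I-O^{\rm T}O\|=\|D\|^2\le\epsilon^2.$$

Inequalities (10) now yield $\|\hat P-P\|_\infty\le\Lambda(\epsilon^2+8\epsilon+16\epsilon^2)\le33\Lambda\rho/g$. ∎

For theorem 2 we must control the weights of the spline smoother, which can be negative. Related bounds appear in Douglas *et al.* (1975), Nychka (1995) and Xiao (2019). We give a direct proof by the hole-filling device of Widman (1971). It also replaces the appeal of YL to Hall and Opsomer (2005).

*Lemma 3.* Under conditions (C3), (C7) and (C9), for large $n$, the fit (2) at $t$ equals $N^{-1}\sum_{i,j}g_t(t_{ij})y_{ij}$, where

$$|g_t(s)|\le Cb^{-1}\exp(-c|s-t|/b).$$

*Proof.* Let $\nu$ be the empirical distribution of the pooled times. The kernel $K_1$ is bounded, has compact support and is bounded away from 0 on an interval on each side of the origin. The first entry of $M_1$ therefore shows that $\nu(J)\asymp|J|$ for intervals $J\subset[0,1]$ with $|J|\ge Ch_\mu$. A polynomial $\pi$ of degree at most $p$ exceeds half its maximum modulus on a subinterval of $J$ of length $c|J|$. Thus

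$$\sup_J\pi^2\le Cb^{-1}\int_J\pi^2\,{\rm d}\nu\qquad\text{when }|J|\asymp b. \tag{13}$$

Put $r=\lceil qb\rceil$. Partition $[0,1]$ into cells $I$, each consisting of between $(p+2)r$ and $2(p+2)r$ consecutive knot intervals, so that $|I|\asymp b$. For a spline $f$ define

$$\mathcal E_I(f)=\int_If^2\,{\rm d}\nu+\alpha q\sum_{\kappa_l\in I}\beta_l^2,\qquad\mathcal E=\sum_I\mathcal E_I.$$

Every polynomial piece $\pi$ of $f$ in $I$, extended to the whole cell, satisfies

$$\sup_I\pi^2\le Cb^{-1}\mathcal E_I(f). \tag{14}$$

If $b=1/q$, this follows from inequality (13) on the knot interval of $\pi$, whose length is comparable with $|I|$. Otherwise $\alpha=b^{2p+2}$, and it follows from inequality (13) on $I$ together with

$$\sup_I(f-\pi)^2\le Cb^{2p}r\sum_{\kappa_l\in I}\beta_l^2\le Cb^{-1}\mathcal E_I(f).$$

In particular, $\mathcal E$ defines an inner product on the splines. Let $g=g_t$ represent evaluation at $t$, so that $\mathcal E(g,f)=f(t)$. The normal equations give the stated formula for the fit. Since $\mathcal E(g)=g(t)$, inequality (14) gives $\mathcal E(g)\le C/b$. Also, $g$ minimizes $\mathcal E$ among splines with the same value at $t$.

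Take a cell $I$ to the right of the cell containing $t$. Let $\pi$ be the first piece of $g$ in $I$, and renumber the interior knots of $I$ from the left. For each $a=1,\ldots,r$, the knots $\kappa_{a+er}$, $e=0,\ldots,p$, are at least $cb$ apart. Rescaling and inverting a Vandermonde matrix gives

$$\pi(s)=\sum_{e=0}^pc_{ae}(s-\kappa_{a+er})^p,\qquad|c_{ae}|\le Cb^{-p}\sup_I|\pi|.$$

Let $\tilde g$ equal $g$ to the left of $I$, and equal $\pi(s)-r^{-1}\sum_{a,e}c_{ae}(s-\kappa_{a+er})_+^p$ from there on. This is a spline that vanishes to the right of $I$. By inequality (14) and $\alpha q/r\le b^{2p+1}$,

$$\mathcal E_I(\tilde g)\le\mathcal E_I(g)+C(b+\alpha qr^{-1}b^{-2p})\sup_I\pi^2\le C\mathcal E_I(g).$$

By minimality, the total energy of $g$ to the right of $I$ is at most $C\mathcal E_I(g)$. This tail energy therefore shrinks by a factor of at most $C/(C+1)$ from each cell to the next. The same holds to the left by reflection. Inequality (14) and $\mathcal E(g)\le C/b$ complete the proof. ∎

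#### A.2.1. Proof of theorem 1

Lemmas 1 and 2 and condition (5) give $\|\hat P-P\|_\infty=o_p(1)$. Put $\eta=\|\hat\mu^{(0)}-\mu\|_\infty$ and $L_i(f)=\sum_{j\ge2}\Delta_{ij}Z_{ij}f(t_{ij})$. Define $\hat L_i$ in the same way, with $Y_{ij}-\hat\mu^{(0)}(t_{ij})$ in place of $Z_{ij}$. Then $\hat U_i(t)=\hat L_i\{\hat P(t,\cdot)\}$, so

$$\begin{aligned}\hat U_i(t)-U_i(t)={}&\hat L_i\{(\hat P-P)(t,\cdot)\}+(\hat L_i-L_i)\{P(t,\cdot)\}\\&+\sum_{k\le K}\{L_i(\phi_k)-\xi_{ik}\}\phi_k(t)+(PU_i-U_i)(t).\end{aligned} \tag{15}$$

The first term is bounded by $\|\hat P-P\|_\infty(W_i+\eta)$, where $W_i=\sum_{j\ge2}\Delta_{ij}|Z_{ij}|$ satisfies $E(W_i^2)\le C$.

The middle terms contain only true eigenfunctions, and we treat them as YL do. Condition (C2) gives

$$\Big|\sum_{j\ge2}\Delta_{ij}f(t_{ij})-\int_0^1f\Big|\le C\bar n^{-1}(\|f\|_\infty+\|f'\|_\infty). \tag{16}$$

With $f=\phi_k^2$ and condition (C5), this shows that $\sum_j\Delta_{ij}\phi_k(t_{ij})^2\le2$ for all $i\le n$ and $k\le K$ once $n$ is large. Hence the second term is bounded by $2\eta S=o_p(1)$, and $\sum_j\Delta_{ij}\varepsilon_{ij}\phi_k(t_{ij})$ has variance at most $C/\bar n$. Applying inequality (16) also to $f=U_i\phi_k$, we find that the supremum norm of the third term has root mean square at most

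$$C\{S\bar n^{-1/2}+(S^2+S')/\bar n\}\to0.$$

For the fourth term, let $H^1$ be the Sobolev space with squared norm $\|f\|^2+\|f'\|^2$. By condition (C4), $U_i$ lies in the Hilbert space of square-integrable $H^1$-valued random variables. Since $E(\xi_{ik}U_i)=\lambda_k\phi_k$, its projections on the mutually orthogonal subspaces $\{\xi_{ik}f:f\in H^1\}$ are the $\xi_{ik}\phi_k$. By Bessel's inequality their sum converges in this space, and the limit is $U_i$ by expansion (1). As $\|f\|_\infty\le C\|f\|_{H^1}$, we obtain $E\|PU_i-U_i\|_\infty^2\to0$.

Let $T_i$ be the supremum norm of the sum of the last two terms. It depends only on subject $i$, and $\max_iE(T_i^2)\le\tau_n^2$ for some positive $\tau_n\to0$. Put $V_i=1+W_i+T_i/\tau_n$. With probability tending to 1,

$$\|\hat U_i-U_i\|_\infty\le\zeta_nV_i\qquad\text{for all }i\le n, \tag{17}$$

where $\zeta_n=o_p(1)$ does not depend on $i$, the $V_i$ are independent and $E(V_i^2)\le C$. This proves result (7) and its uniformity in $i$.

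The scores follow by the Radon–Riesz argument. For fixed $k$, lemma 2 at ranks $k$ and $k-1$ gives $\|\hat\phi_k-\phi_k\|=o_p(1)$, so $\hat\xi_{ik}=\langle\hat U_i,\hat\phi_k\rangle\to\xi_{ik}$ in probability. For fixed $J$, Parseval's identity then gives

$$\sum_{k\le K}(\hat\xi_{ik}-\xi_{ik})^2\le\sum_{k\le J}(\hat\xi_{ik}-\xi_{ik})^2+2\Big(\|\hat U_i\|^2-\sum_{k\le J}\hat\xi_{ik}^2\Big)+2\sum_{k>J}\xi_{ik}^2=4\sum_{k>J}\xi_{ik}^2+o_p(1).$$

Letting $J\to\infty$ proves result (6). ∎

#### A.2.2. Proof of theorem 2

By linearity, $\hat\mu$ is the sum of the fits to $\mu(t_{ij})$, to $\varepsilon_{ij}$ and to $\hat Y_{ij}^*-Y_{ij}^*$. We use the notation of lemma 3, and note that $nb^2\to\infty$.

Constants are fitted exactly. The first fit therefore differs from $\mu(t)$ by at most $\|\mu'\|_\infty\int|g_t(s)||s-t|\,\nu({\rm d}s)\le Cb$.

For the second fit $f$, inequality (14) and the normal equations give

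$$E\|f\|_\infty^2\le\frac Cb\,E\{\mathcal E(f)\}=\frac C{bN^2}\sum_{i,j}E(\varepsilon_{ij}^2)\,g_{t_{ij}}(t_{ij})\le\frac C{Nb^2}\to0.$$

By lemma 3 and inequality (17), the third fit is uniformly bounded by $C\zeta_n\max_IB_I$. Here $B_I=(Nb)^{-1}\sum_in_{iI}V_i$, and $n_{iI}$ counts the times of subject $i$ in cell $I$. Now $E(B_I)\le C\nu(I)/b\le C$, and

$$\sum_I{\rm var}(B_I)\le C(Nb)^{-2}\sum_in_i^2\le C/(nb^2).$$

Thus $\max_IB_I=O_p(1)$, and $\|\hat\mu-\mu\|_\infty=o_p(1)$. Lemma 1 with $\tilde\mu=\hat\mu$ gives the assertion for $\hat G$. ∎

### A.3. Proofs for Section 4

#### A.3.1. Proof of proposition 1

Let $T=\sum_k\min(1,\lambda_k/\lambda_K)\phi_k\otimes\phi_k$, so that $\Lambda_K=\sup_{\|f\|\le1}\|Tf\|_\infty^2$. If $\|f\|\le1$, then $u=Tf$ has $\|u\|\le1$, and $u=Gw$ for some $w$ with $\|w\|\le1/\lambda_K$. Hence $\|u^{(m)}\|\le C/\lambda_K$. The interpolation inequality

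$$\|u\|_\infty^2\le C_m(\|u\|^2+\|u\|^{2-1/m}\|u^{(m)}\|^{1/m})$$

on $[0,1]$ (Nirenberg, 1959) gives $\Lambda_K\le C\lambda_K^{-1/m}$. Condition (9) gives $\lambda_K\ge\lambda_K-\lambda_{K+1}\ge cn^{2\gamma-1/2}$. Therefore

$$\frac{\Lambda_K}{n^{1/4}(\lambda_K-\lambda_{K+1})}\le Cn^{(1/2-2\gamma)(1+1/m)-1/4}\to0.\qquad∎$$

#### A.3.2. Proof of proposition 2

Neither condition (9) nor condition (C5) restricts $\phi_{K+1}$. We give this function a tall spike at an observation time, and let the smoothing bias transfer part of the spike to $\hat\phi_K$.

Take $\mu=0$ and $h=h_G=n^{-1/8}$. Let $h_\mu$ and the variance bandwidth of YL equal $n^{-1/5}$. Choose smooth kernels that satisfy condition (C3), are positive at the origin and have $\chi=\iint uvK_2(u,v)\,{\rm d}u\,{\rm d}v>0$.

Start with $\lambda_1=1$, a unit vector $\phi_1\in C_c^\infty(0,1)$ and $n^{(0)}=1$. Stage $K=2,4,\ldots$ chooses two more components, an integer $m$ and a sample size $n^{(K)}>n^{(K-2)}$. These values of $K$ and $m$ are used for $n^{(K)}\le n<n^{(K+2)}$.

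*Step 1: a design for each $m$.* Observe subject 1 at $j/m$, $j=1,\ldots,m$. For every other subject and each of the $m$ equal subintervals of $[0,1]$, independently draw either two or six uniform points, with equal probabilities. The number $\ell$ of points has $E(\ell)=4$ and $E\{\ell(\ell-1)\}=16$. Points and ordered pairs of distinct points therefore have constant intensities $4m$ and $16m^2$.

Apply Hoeffding's inequality on a polynomially fine grid. Almost surely as $n\to\infty$, the kernel-weighted design moments of order at most 3 differ uniformly by $o(1)$ from those of Lebesgue measure. The pooled spacings are also eventually below $n^{-1/2}$. Fix such a realization. For large $n$, it satisfies condition (C7) and the bounds in assumptions (c) and (d) of YL, with constants that do not depend on $m$.

*Step 2: two new eigenfunctions.* Let $G_0=\sum_{k<K}\lambda_k\phi_k\otimes\phi_k$, and let $Q_0$ project on its null space. By Taylor's formula, the smoother of step 1 maps $G_0$ to $G_0+h^2B+o(h^2)$ uniformly, where

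$$B=\tfrac12\Big(\iint u^2K_2\Big)(\partial_s^2+\partial_t^2)G_0+\chi\,\partial_s\partial_tG_0.$$

Consequently

$$Q_0BQ_0=\chi\sum_{k<K}\lambda_k\,Q_0\phi_k'\otimes Q_0\phi_k'.$$

This operator is non-zero. Otherwise the span of $\phi_1,\ldots,\phi_{K-1}$ would be closed under differentiation and would consist of analytic functions, which is incompatible with compact support. Let $\beta>0$ be its largest eigenvalue and $w_1\in C_c^\infty(0,1)$ a corresponding unit eigenfunction.

Let $w_2,w_3\in C_c^\infty(0,1)$ be unit vectors whose supports are disjoint from each other and from those of $\phi_1,\ldots,\phi_{K-1}$. Put

$$\phi_K=\frac{w_1+w_2}{\sqrt2},\qquad\phi_{K+1}=\frac{w_1-w_2+w_3}{\sqrt3},\qquad H=6\phi_K\otimes\phi_K+3\phi_{K+1}\otimes\phi_{K+1}.$$

The span of $w_1,w_2,w_3$ is invariant under $Q_0(B+H)Q_0$, which acts on it by the matrix

$$\begin{pmatrix}4+\beta&2&1\\2&4&-1\\1&-1&1\end{pmatrix}.$$

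No eigenvector has third co-ordinate 0: the last row would force the first two co-ordinates to agree, and the eigenvalue would then be both $6+\beta$ and 6. The largest eigenvalue $\theta\ge4+\beta$ is therefore simple, with unit eigenvector $v=\sum_lv_lw_l$ and $v_3\ne0$. On the orthogonal complement of the span, the eigenvalues are at most $\beta$.

The number $v_3$ does not depend on the choice of $w_2$ and $w_3$. Fix $w_2$ first, which determines $S$ and $S'$. Then choose $m$ so large that $S\le m^{1/2}/K$, $S'\le m/K$ and $t_0=1-1/m$ lies outside all supports chosen so far. Finally choose $w_3$ so concentrated near $t_0$ that $v(t_0)^2=v_3^2w_3(t_0)^2\ge m$.

*Step 3: the limit of the fitted curve.* Keep these choices fixed and let $n\to\infty$. Let the Gaussian process have covariance $G_0+h^2H+G_1$, where $G_1$ is any smooth covariance with $\|G_1\|_\infty\le1/n$. All the following estimates are uniform in $G_1$.

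The stochastic and centring errors in the proof of lemma 1 are $O_p(n^{-5/16})$ and $O_p(n^{-3/10})$; that proof does not need $\bar n\to\infty$. Hence

$$\|\hat G^{(0)}-G_0-h^2(B+H)\|_{2,\infty}=o_p(h^2).$$

Let $\hat Q_0=I-\sum_{k<K}\hat\phi_k\otimes\hat\phi_k$. Lemma 2, applied to $G_0$, gives $\|\hat Q_0-Q_0\|_\infty=O_p(h^2)$. Since $Q_0G_0=0$, we have $\|\hat Q_0G_0\hat Q_0\|=O_p(h^4)$. Thus

$$\|h^{-2}\hat Q_0\hat G^{(0)}\hat Q_0-Q_0(B+H)Q_0\|=o_p(1).$$

It follows that $h^{-2}\hat\lambda_K\to\theta$ and, up to sign, $\hat\phi_K\to v$ in $L^2$, both in probability. By the eigenequation, $\hat\phi_K$ is uniformly within $o_p(1)$ of the sum of the ranges of $G_0$ and $B+H$. This is a fixed finite-dimensional space of continuous functions, so the convergence is also uniform.

Therefore $\hat P(t_0,\cdot)\to v(t_0)v$ uniformly in probability. Since $U_1(t_0)=o_p(1)$,

$$\hat U_1(t_0)-U_1(t_0)=\frac{v(t_0)}m\sum_{j=2}^mv(j/m)Y_{1j}+o_p(1).$$

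The leading term is a centred normal variable. The measurement error at $t_0$ has coefficient $v(t_0)^2/m\ge1$, so the variance is at least 1. For all large $n$,

$$\Pr\big(\max_j|\hat Y_{1j}^*-Y_{1j}^*|>\tfrac12\big)>\tfrac12. \tag{18}$$

*Step 4: completing the stage.* Choose $n=n^{(K)}$ so large that inequality (18) holds and the design bounds of step 1 hold from $n^{(K)}$ onwards. With the corresponding $h$, set $\lambda_K=6h^2$ and $\lambda_{K+1}=3h^2$. By enlarging $n^{(K)}$ we also ensure that

$$\lambda_{K-1}\ge12h^2,\qquad S\le(n^{(K)})^{1/8},\qquad\lambda_k^{1/2}\|\phi_k\|_{C^K}\le2^{-k}/n^{(K-2)}\quad(k=K,K+1).$$

The last requirement makes the Gaussian series $\sum_k\xi_k\phi_k$ converge in every $C^r$, almost surely and in mean square. This gives the smoothness and moment assumptions. It also ensures that the stages after $K$ contribute a covariance $G_1$ with $\|G_1\|_\infty\le1/n^{(K)}$. Thus inequality (18) holds for the final process at every $n^{(K)}$.

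For $n^{(K)}\le n<n^{(K+2)}$ and $k\le K$, we have $\delta_k^{-1}\le\frac23n^{1/4}$, whereas $n^{1/2}h_G^2=n^{1/4}$. The denominators in condition (9) are therefore positive, and the sum is at most $3n^{-1/8}$. Finally, condition (C5) follows from $\bar n\ge m$, the choice of $m$ and $S\le n^{1/8}$. ∎

## References

Cape, J., Tang, M. and Priebe, C. E. (2019) The two-to-infinity norm and singular subspace geometry with applications to high-dimensional statistics. *Ann. Statist.*, **47**, 2405–2439.

Damle, A. and Sun, Y. (2020) Uniform bounds for invariant subspace perturbations. *SIAM J. Matrix Anal. Appl.*, **41**, 1208–1236.

Davis, C. and Kahan, W. M. (1970) The rotation of eigenvectors by a perturbation: III. *SIAM J. Numer. Anal.*, **7**, 1–46.

Douglas, J., Dupont, T. and Wahlbin, L. (1975) The stability in $L^q$ of the $L^2$-projection into finite element function spaces. *Numer. Math.*, **23**, 193–197.

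Hall, P. and Opsomer, J. D. (2005) Theory for penalised spline regression. *Biometrika*, **92**, 105–118.

Holzmann, H. and Wilk, K. (2026) Transferring supremum-norm rates and weak convergence of covariance kernel estimators to functional principal components. *Preprint*, arXiv:2607.01931.

Li, Y. and Hsing, T. (2010) Uniform convergence rates for nonparametric regression and principal component analysis in functional/longitudinal data. *Ann. Statist.*, **38**, 3321–3351.

Nirenberg, L. (1959) On elliptic partial differential equations. *Ann. Scuola Norm. Sup. Pisa*, **13**, 115–162.

Nychka, D. (1995) Splines as local smoothers. *Ann. Statist.*, **23**, 1175–1197.

Widman, K.-O. (1971) Hölder continuity of solutions of elliptic systems. *Manuscr. Math.*, **5**, 299–308.

Xiao, L. (2019) Asymptotic theory of penalized splines. *Electron. J. Statist.*, **13**, 747–794.

Yao, F. and Lee, T. C. M. (2006) Penalized spline models for functional principal component analysis. *J. R. Statist. Soc.* B, **68**, 3–25.

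Yao, F., Müller, H. G. and Wang, J. L. (2005) Functional data analysis for sparse longitudinal data. *J. Am. Statist. Ass.*, **100**, 577–590.

Zhao, R., Xue, S. and Sun, Y. (2023) On uniform consistency of spectral embeddings. *Preprint*, arXiv:2304.12551.

Zhou, H., Wei, D. and Yao, F. (2022) Theory of functional principal component analysis for discretely observed data. *Preprint*, arXiv:2209.08768.
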